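# Every Mask Fits Every Dataset: Sparse Text-to-Image Connections Do Not Identify Concepts under Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based text-to-image models connect textual concepts to visual concepts through a sparse mask, which is then read as an estimate of how the two modalities interact. The supporting theory assumes that visual concepts are independent given the text, but the masked architecture lets them share their noise. We ask which masks can then fit a given dataset, and prove that all of them can, provided that every textual concept has a child. Take any finite family of image densities, any encoding of the captions into textual concepts, and any such mask. There is an invertible concept network, affine in the textual concepts, and a single diffeomorphic decoder that match every caption's image distribution to arbitrary accuracy in total variation. This holds even if no visual concept sees two textual concepts. The mask does not determine editing quality either: with the true mask an edit can resample the whole image, and with a false mask edits can preserve every untouched concept. For a dense class of periodic data, additional noise dimensions make the fit exact. Finally, we show that a bound on conditional total correlation makes the mask falsifiable again.

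## 1 Introduction

A controllable text-to-image (T2I) model should let a user change one word without disturbing the rest of the image. Xie et al. (2025) approach this goal through concept learning. In their model, discrete textual concepts generate continuous visual concepts along a sparse bipartite graph, and they prove that the concepts and the graph are identifiable. Their system, ConceptAligner, represents the graph by a mask $\mathbf m$ in a concept network $\mathbf z^I=R^C(\mathbf z^T\odot\mathbf m,\epsilon)$ and penalizes $\|\mathbf m\|_1$.

The theory and the network differ in one respect. The theory requires the visual concepts to be independent given the text. The network masks the text but gives every visual concept access to the same noise $\epsilon$. This leads to our question:

*Which masks can fit a given distribution of captioned images?*

With an unrestricted decoder the question is empty, because $\mathbf z^I$ can carry a copy of the caption. An invertible decoder, as the theory assumes, forbids this: the concepts must contain exactly as much information about the caption as the image does. The mask then looks restrictive. Suppose that each visual concept sees one word, while the images depend only on the parity of the words. The concepts must jointly reveal the parity and nothing more, although none of them can compute it.

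We show that the mask nevertheless imposes no restriction at any positive tolerance. The noise can act as a shared secret key, with each visual concept encrypting its own parents and the decoder recovering the image and nothing else. Cryptography provides such protocols with long discrete messages. Our main task is to realize one by diffeomorphisms in a fixed dimension, with as little as one real number per word.

Theorem 4.2 does this with a network that is affine in the words. Theorem 4.3 shows that every mask is compatible both with ideal edits and with useless ones. Theorem 4.4 gives exact fits, including for data satisfying all the conditions of Xie et al. Proposition 5.1 shows which additional constraint lets the data reject a mask.

## 2 Related Work

**Concept learning.** Xie et al. (2025) combine nonlinear ICA (Hyvärinen et al., 2019) with the identification of discrete latent graphs (Kivva et al., 2021). Mechanism sparsity also identifies conditionally independent latents (Lachapelle et al., 2024). Without conditional independence, invariant marginals identify latent blocks when the decoder is polynomial (Ahuja et al., 2024). Observed counterfactual pairs are another route (Brehmer et al., 2022). We consider general decoders and data that contain no such pairs.

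**Non-identifiability.** Hyvärinen & Pajunen (1999) and Locatello et al. (2019) treat a single distribution, and conditioning on a label is the standard remedy. Zhou et al. (2024) note that invertible latent models fit any family of domains if the mechanisms may depend freely on the whole domain label. Closest in spirit, Sutter et al. (2025) show that unrestricted alignment maps can match any neural network to any algorithm. Our problem requires matching many distributions at once while each latent variable sees only a prescribed part of the label.

**Randomized encodings.** Masked generators are the selective influence models of Dzhafarov & Kujala (2012), or equivalently local hidden variable models (Fine, 1982). Computing a function from local messages that reveal nothing else is the idea of Feige et al. (1994). Lowering degree with random pads is due to Ishai & Kushilevitz (2000), and Applebaum et al. (2006) give encodings that preserve bijectivity. Lemma A.3 is an encoding of this kind. Table 1 summarizes the comparison.

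Table 1: **Universal constructions.**

| Work | Many distributions | Each latent sees only its parents | Invertible decoder in fixed dimension |
|---|---|---|---|
| Hyvärinen & Pajunen (1999) | × | × | ✓ |
| Zhou et al. (2024) | ✓ | × | ✓ |
| Feige et al. (1994) | ✓ | ✓ | × |
| This work | ✓ | ✓ | ✓ |

## 3 Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathcal L(X)$ for the law of $X$, and $\mathrm{TV}$ for total variation distance. There are $M$ textual concepts, which we call *words*, and $d$ visual concepts.

**Data-generating processes.** Each caption $\mathbf t\in\mathcal T$ has an image distribution $P_{\mathbf t}$ on $\mathbb R^d$. If the images lie on a manifold $g^I(\mathbb R^d)$, as in Xie et al., we use $g^I$ as a chart. Composing our decoder with $g^I$ then gives a smooth injective decoder into pixel space with the same errors in total variation. We do not otherwise assume that the data follow their model.

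A *text code* is a map $\mathbf z^T:\mathcal T\to\{0,\dots,k-1\}^M$ with $k\ge2$. A *mask* is a matrix $\mathbf m\in\{0,1\}^{M\times d}$, with parent sets $\mathrm{Pa}(n)=\{j:m_{jn}=1\}$. We use binary masks because a network can rescale any nonzero entry of a soft mask.

**Definition 3.1 (Masked Generator).** A *masked generator* has the form
$$z_n^I=R_n\big(\mathbf z^T_{\mathrm{Pa}(n)}(\mathbf t),\epsilon\big)\quad(n\in[d]),\qquad \hat{\mathbf i}_{\mathbf t}=g(\mathbf z^I),\tag{1}$$
where $\epsilon$ is a standard Gaussian vector, each $R_n$ is smooth in $\epsilon$, and $g$ is a diffeomorphism. It is a *masked flow* if $\epsilon\in\mathbb R^d$ and $\epsilon\mapsto\mathbf z^I$ is a diffeomorphism for every caption. We write $\hat P_{\mathbf t}=\mathcal L(\hat{\mathbf i}_{\mathbf t})$.

**Editing.** An edit changes the caption and keeps $\epsilon$. Changing one word therefore leaves every visual concept outside its children exactly fixed. In a masked flow, a captioned image determines $\epsilon$, so any image can be edited.

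## 4 Non-identification Theory

**Condition 4.1 (Admissible Data, Code and Mask).**

- i [Data]: $\mathcal T$ is finite, $d\ge2$, and every $P_{\mathbf t}$ has a density.
- ii [Lossless Code]: The text code is injective.
- iii [No Childless Word]: Every row of $\mathbf m$ is nonzero.

**Interpretation & discussion.** Parts ii and iii ensure that distinct captions reach the network as distinct inputs. Nothing relates the code or the mask to the data. The code may be a random numbering of the captions, and the mask may give each word a single child.

**Theorem 4.2 (Every Mask Fits).** *Assume Condition 4.1 and let $\delta>0$. There is a masked flow with concept network*
$$z_n^I=\epsilon_n+\alpha(s)+\beta(s)\sum_{j=1}^M W_{jn}z_j^T,\qquad s=\epsilon_1+\dots+\epsilon_d,\tag{2}$$
*where $\alpha,\beta$ are smooth scalar functions and $W_{jn}\ne0$ exactly when $m_{jn}=1$, such that:*

1. *$\mathrm{TV}(\hat P_{\mathbf t},P_{\mathbf t})<\delta$ for every caption.*
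2. *Under every caption, any $d-1$ visual concepts are within $\delta$ of independent standard normals in total variation.*
3. *Distinct configurations of the parents of $z_n^I$ give it distinct laws.*

The network (2) is a planar flow (Rezende & Mohamed, 2015) with a free activation, preceded by a fixed reparametrization of $s$. Its concept density is smooth and positive, and part 3 is the non-degeneracy that Xie et al. require of the mechanisms. The mask may also be chosen to satisfy their non-subset condition. What the construction gives up is joint conditional independence.

**Theorem 4.3 (The Mask Does Not Determine the Edits).** *The flow in Theorem 4.2 can be chosen to satisfy either of the following as well.*

- (a) [Every edit resamples the image] *It can be coupled with mutually independent images $\mathbf i_{\mathbf t}\sim P_{\mathbf t}$ so that, with probability greater than $1-\delta$, we have $\|\hat{\mathbf i}_{\mathbf t}-\mathbf i_{\mathbf t}\|<\delta$ for all $\mathbf t$.*
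- (b) [Every edit preserves the untouched true concepts] *Suppose $P_{\mathbf t}=\bigotimes_nP_{n,\mathbf t}$, as in the model of Xie et al. With probability greater than $1-\delta$, we have $|\hat i_{\mathbf t,n}-\hat i_{\mathbf t',n}|<\delta$ for all $n,\mathbf t,\mathbf t'$ with $P_{n,\mathbf t}=P_{n,\mathbf t'}$.*

Part (a) applies to the true words and the true graph. Part (b) applies to arbitrary words and an arbitrary graph.

**Proof sketch.** We number the captions by $\tau=\sum_jk^{j-1}z_j^T$, which is additive in the words. A discretized diffusion sampler produces the image by shifting a long sequence of noise variables one at a time. Its whole path reveals almost nothing about $\tau$ beyond what the image reveals. Random pads make every shift affine in $\tau$ while keeping this property.

The key observation is that such successive shifts preserve lexicographic order. The entire sequence can therefore be packed into one real number, on which each caption acts by an *increasing* map that is affine in $\tau$. We split this number into additive shares, one per visual concept, and a single diffeomorphism decodes them. Appendix A gives the proof.

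**Exact fits.** Theorem 4.2 is false with $\delta=0$. Suppose two captions differ only in word $j$ and have laws $\mathcal N(0,I)$ and $\mathcal N(0,2I)$. If $j\notin\mathrm{Pa}(n)$, an exact fit gives $(g^{-1})_n$ the same law under both. But for large $c$, the nonempty open set $\{(g^{-1})_n>c\}$ misses the compact ball on which the first density is at least the second. This set then has different probabilities under the two captions, a contradiction.

This obstruction comes from the tails. For periodic concepts, such as angles or hues, we obtain exact fits. Replace $\mathbb R^d$ in (1) by the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Theorem 4.4 (Exact Fit).** *Assume Condition 4.1 on $\mathbb T^d$, and suppose that the densities are strictly positive trigonometric polynomials. There is a masked generator with an analytic, volume-preserving decoder such that $\hat P_{\mathbf t}=P_{\mathbf t}$ for every caption. Under every caption, any $d-1$ of its visual concepts are independent and uniform.*

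These densities are dense among smooth positive densities on the torus. The proof is in Appendix B.

**Example.** Take $d$ ternary words with full support, and let word $n$ be the only parent of $z_n^I\in[0,1)$. Give $z_n^I$ the three densities $1$, $1+a\cos2\pi z$ and $1+a\sin2\pi z$, with $a>0$ small. Let $g^I$ be the standard embedding of the torus in $\mathbb R^{2d}$.

This model satisfies Conditions 4.2 and 4.3 of Xie et al. For sufficient variability, compare the all-zero caption with its $2d$ one-word changes. The resulting matrix splits into $2\times2$ blocks, each with determinant $8\pi^3a^2(1+O(a))$. Nevertheless, by Theorem 4.4, all $(3^d)!$ bijective text codes fit the data exactly with the same mask. Only $d!\,6^d$ of them are component-wise relabelings of the true code.

**Theoretical contribution.** The classical impossibility results concern unconditional data. Theorem 4.2 holds with observed captions, any prescribed sparsity pattern, invertibility at both stages, and affine dependence on the words. It does not contradict the theorem of Xie et al. It shows that their conditional independence assumption must be imposed on the *estimated* model, and that masking the text cannot replace it.

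## 5 Consequences for ConceptAligner

### 5.1 Model Design

Giving each visual concept its own independent noise restores conditional independence. Approximate independence already lets the data reject a mask. The *total correlation* of a random vector is the Kullback–Leibler divergence of its law from the product of its marginals.

**Proposition 5.1.** *Let four captions $\mathbf t_{ab}$, $a,b\in\{0,1\}$, arise by giving each of two words two values, with all other words fixed. Let $p_{ab}$ be their image densities. Consider a masked generator with concept densities in which the two words have no common child. If each of the four captions has error at most $\delta$ in total variation and total correlation of $\mathbf z^I$ at most $\eta$, then*
$$\int\big|\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}\big|\le4\big(\sqrt{2\delta}+\sqrt\eta\big).$$

*Proof.* Let $\bar p_{ab}$ be the density obtained by decoding the product of the concept marginals. Each marginal depends on at most one of $a,b$, and the Jacobian factor is common, so $\bar p_{00}\bar p_{11}=\bar p_{01}\bar p_{10}$.

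For any densities, $\|\sqrt p-\sqrt q\|_2^2$ is bounded both by $2\,\mathrm{TV}$ and by $\mathrm{KL}$. Hence $\|\sqrt{p_{ab}}-\sqrt{\bar p_{ab}}\|_2\le\sqrt{2\delta}+\sqrt\eta$. Replace the four factors one at a time and apply Cauchy–Schwarz. ∎

The left side depends only on the data. The constraint must involve all concepts jointly: when $d\ge3$, the false solutions of Theorem 4.4 are exactly pairwise independent.

### 5.2 Loss Functions

Consider an objective $\mathcal L_{\rm fit}+\lambda_{\rm spa}\|\mathbf m\|_1$, where $\mathcal L_{\rm fit}\ge0$ tends to zero with the total variation errors. By Theorem 4.2, its infimum for any admissible code and mask is $\lambda_{\rm spa}\|\mathbf m\|_1$.

For every $\lambda_{\rm spa}>0$, each generator with more than $M$ edges is therefore strictly worse than some generator with $M$ edges. An admissible true graph in which some word has two children is never selected. Among admissible masks with $M$ edges, the infimum distinguishes neither the masks nor the text codes.

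## 6 Conclusion

When visual concepts share their noise, every mask without a childless word fits every finite family of image densities, even with an invertible generator that is affine in the words. A correct mask does not guarantee controllable edits, and controllable edits do not certify the mask or the words. **Limitations:** our constructions oscillate on very fine scales, and we do not claim that gradient descent finds them. Good empirical behavior may come from regularity of the trained networks, which the identification conditions do not quantify. Section 5.2 concerns an idealized fit term, not the diffusion loss itself. We do not know whether Theorem 4.4 holds with only $d$ noise dimensions.

## A Proof for Theorems 4.2 and 4.3

Index the codes by $\tau=\sum_jk^{j-1}z_j^T\in\{0,\dots,K-1\}$, where $K=k^M$. Give unused codes the law of some fixed caption.

**Step 1** builds a sampler on an integer lattice. **Step 2** makes it affine in $\tau$. **Step 3** turns it into the network (2). **Step 4** constructs the decoder, and **Step 5** assembles the parts.

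Fix a finite set $C$ and probability vectors $p_\tau$ on $C$. A *sampler* consists of a random seed $e$, outputs $Y_\tau=F_\tau(e)$ in a common space, and a read-out $\rho$ from that space to $C$. We use four terms.

- It has *error at most $\eta$* if there are laws $\kappa_c$, concentrated on $\rho^{-1}(c)$ and not depending on $\tau$, such that
$$\mathrm{TV}\Big(\mathcal L(Y_\tau),\sum_cp_\tau(c)\kappa_c\Big)\le\eta\quad\text{for all }\tau.$$
- Its *edit law* is the joint law of $(\rho(Y_\tau))_\tau$.
- It is *triangular* if $e$ has finite support in $\mathbb Z^L$ and $Y_{\tau,l}=e_l+a_l(\tau,e_{<l})$ with integer-valued $a_l$.
- It is *affine* if it is triangular and every $a_l$ is affine in $\tau$.

Throughout, $\eta\in(0,1)$ is arbitrary.

**Step 1.** We discretize the sampler of Föllmer (1985); see also Tzen & Raginsky (2019).

**Lemma A.1.** *There is a triangular sampler with error at most $\eta$ in which $F_\tau$ depends on $\tau$ only through $p_\tau$.*

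*Proof.* Partition $\mathbb R$ into intervals $J_c$ with nonempty interiors. Choose smooth $\varphi_c\ge0$, compactly supported in the interior of $J_c$, with mean $1$ under $\mathcal N(0,1)$. Put
$$f=f_\tau=\tfrac\eta4+\big(1-\tfrac\eta4\big)\sum_cp_\tau(c)\varphi_c .$$
Let $\gamma$ be the law of independent $x_1,\dots,x_L\sim\mathcal N(0,1/L)$, and let $\sigma_l=x_1+\dots+x_l$. The law $\nu=f(\sigma_L)\gamma$ is within $\eta/4$ of $\sum_cp_\tau(c)\kappa_c'$, where $\kappa'_c=\varphi_c(\sigma_L)\gamma$.

Define $\psi_l(\sigma)=\log\mathbb Ef(\sigma+\sqrt{1-l/L}\,\xi)$ with $\xi\sim\mathcal N(0,1)$. Since $f$ is bounded below and has bounded derivatives, $|\psi_l''|\le B$ for a constant $B$ independent of $l$ and $L$. Under $\nu$, the conditional law of $x_l$ given the past has density
$$\exp\big(\psi_l(\sigma_{l-1}+x_l)-\psi_{l-1}(\sigma_{l-1})\big)\le\Lambda:=\sup f/\inf f$$
with respect to $\mathcal N(0,1/L)$.

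Let $\tilde\nu$ instead have the conditional laws $\mathcal N(\psi_l'(\sigma_{l-1})/L,\,1/L)$. The log-ratio of the two conditional densities has derivative $\psi_l'(\sigma_{l-1}+x_l)-\psi_l'(\sigma_{l-1})$, whose absolute value is at most $B|x_l|$. The Gaussian log-Sobolev inequality (Gross, 1975) states that
$$\mathrm{KL}(Q\|G)\le\tfrac v2\,\mathbb E_Q\big[((\log dQ/dG)')^2\big]$$
when $G$ is Gaussian with variance $v$. Each step thus contributes at most $B^2\Lambda/(2L^2)$, and $\mathrm{KL}(\nu\|\tilde\nu)\le B^2\Lambda/(2L)$. By Pinsker's inequality we can fix $L$ so that $\mathrm{TV}(\nu,\tilde\nu)\le\eta/4$ for all $\tau$.

For a mesh $\theta>0$, take independent $\xi_l\sim\mathcal N(0,1/L)$ and set
$$e_l=\lfloor\xi_l/\theta\rfloor,\qquad Y_l=e_l+\Big\lfloor\psi_l'\Big(\theta\sum_{l'<l}Y_{l'}\Big)\Big/(L\theta)\Big\rfloor .$$
By recursion, the shift is a function of $p_\tau$ and $e_{<l}$. If $U$ is independent and uniform on $[0,1)^L$, the density of $\theta(Y+U)$ converges pointwise to that of $\tilde\nu$ as $\theta\to0$. By Scheffé's lemma, for small $\theta$ the law of $Y$ is within $\eta/4$ of the image of $\tilde\nu$ under $x\mapsto\lfloor x/\theta\rfloor$.

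Let $\kappa_c$ be the image of $\kappa_c'$ under the same map, and set $\rho(y)=c$ when $\theta\sum_ly_l\in J_c$. Rounding moves $\sigma_L$ by at most $L\theta$, so $\kappa_c$ is concentrated on $\rho^{-1}(c)$ for small $\theta$. Finally, condition $e$ on a finite set of probability at least $1-\eta/4$. ∎

**Lemma A.2.** *Any triangular sampler can be replaced by a triangular sampler with mutually independent read-outs $\rho(Y_\tau)$, at an additional error of at most $\eta$.*

*Proof.* Take $r$ uniform on $[N]$ and independent copies $e^{(0)},\dots,e^{(K-1)}$ of the seed. First output $x=r+\tau$. In block $b$, output $F_\tau(e^{(b)})$ if $b\equiv x\pmod K$, and output $e^{(b)}$ otherwise. Apply the old read-out to block $x\bmod K$. This sampler is triangular.

Given $x$, the blocks are independent. The selected block has law $\mathcal L(Y_\tau)$, and the others have the law of the seed. Also, $x$ is within $K/N$ of uniform on $[N]$. So the error grows by at most $K/N$, which is at most $\eta$ for large $N$.

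Given $r$, different values of $\tau$ select different blocks. The read-outs are thus conditionally independent, with laws that do not depend on $r$, and hence are independent. ∎

**Step 2.** We hide the intermediate values of Horner's rule behind random pads.

**Lemma A.3.** *Any triangular sampler can be replaced by an affine sampler with the same edit law, at an additional error of at most $\eta$.*

*Proof.* Multiply all coordinates by $K!$. By Newton interpolation, each $a_l(\cdot,e_{<l})$ now agrees on $\{0,\dots,K-1\}$ with an integer polynomial of degree at most $D=K-1$. Take an independent $r$ uniform on $[N]$, put $x=r+\tau$, and expand
$$a_l(x-r,e_{<l})=\sum_{h=0}^Dx^hb_{lh}(r,e_{<l})$$
with integers $b_{lh}$.

For $1\le h\le D$, take independent pads $u_{lh}$ uniform on $[N_h]$. Set $u_{l0}=e_l$ and $u_{l,D+1}=0$. The new sampler outputs $x$ and
$$y_{lh}=u_{lh}+b_{lh}(r,e_{<l})-(r+\tau)\,u_{l,h+1},\qquad 0\le h\le D.$$
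Order the seed coordinates as $r$, followed by $u_{lD},\dots,u_{l0}$ for $l=1,\dots,L$. In this order the sampler is affine.

The pads telescope:
$$\sum_{h=0}^Dx^hy_{lh}=e_l+a_l(\tau,e_{<l})=Y_{\tau,l}.$$
So a bijection that does not depend on $\tau$ turns the new output into $(Y_\tau,x,(y_{lh})_{h\ge1})$. We use the read-out $\rho(Y_\tau)$, which preserves the edit law.

Now condition on $e$. Reveal $x$, and then the $y_{lh}$ with $h\ge1$ in decreasing order of $h$. The values already revealed determine the corresponding seeds. The next value is therefore uniform on $[N_h]$, shifted by at most $\max|b_{lh}|+(N+K)N_{h+1}$, where $N_{D+1}=0$. A shift by $S$ moves this uniform law by at most $|S|/N_h$ in total variation.

Choose $N,N_D,\dots,N_1$ successively so large that these errors, together with $K/N$, sum to at most $\eta$. Then $(Y_\tau,x,(y_{lh})_{h\ge1})$ is within $\eta$ of $\mathcal L(Y_\tau)\otimes\omega$, where $\omega$ is the law of $r$ and the pads. Use the laws $\kappa_c\otimes\omega$. ∎

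**Step 3.** Fix a nonnegative matrix $W$ with support $\mathbf m$ and row sums $\sum_nW_{jn}=k^{j-1}$. The vector $W^\top\mathbf z^T$ is then nonnegative, and its coordinates sum to $\tau$.

We also require each form $\sum_jW_{jn}z_j^T$ to be injective on the configurations of $\mathrm{Pa}(n)$. This holds for generic $W$. Indeed, each coincidence is an affine equation in $W$, and it fails at a boundary point where all parents of $n$ put their whole weight on $n$.

**Lemma A.4.** *For any affine sampler there is a network (2), invertible for every $\tau$, that is a sampler on $\mathbb R^d$ with the following properties.*

- *Its error is larger by at most $\eta$, and its laws $\kappa_c$ have densities.*
- *Its edit law differs by at most $\eta$ in total variation.*
- *Any $d-1$ of its coordinates are within $\eta$ of a standard Gaussian vector.*

*Proof.* At a cost of $\eta/3$, assume that each $\kappa_c$ has finite support. Let $\mathcal Y$ be a finite set containing these supports and all possible outputs.

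*Packing.* Each $F_\tau$ preserves lexicographic order. If two seeds first differ at $l$, their outputs agree before $l$ and differ at $l$ by the same amount as the seeds. For a large integer $B$, the map
$$\Phi(y)=c_0+\sum_lB^{L-l}y_l$$
is strictly increasing on $\mathcal Y$ for this order. Choose integers $c_0$ and $H$ so that $\Phi(\mathcal Y)\subseteq[H-1]$.

Since the sampler is affine, $\Phi(F_\tau(e))=a(e)+\tau b(e)$ with integers $a(e),b(e)$. The numbers $a(e)$ and $a(e)+(K-1)b(e)$ are in the same strict order. Hence there is an increasing diffeomorphism $G$ of $\mathbb R$, with $G(w+H)=G(w)+H$, that translates each interval $[a(e)-\frac14,a(e)+\frac14]$ by $(K-1)b(e)$.

Put $v=(G-\mathrm{id})/(K-1)$ and $v_\lambda(w)=\lambda v(w/\lambda)$ for $\lambda>0$. The function $v$ is bounded. Moreover, $1+\tau v'$ is a convex combination of $1$ and $G'$, so it is positive. Thus every map $w\mapsto w+\tau v_\lambda(w)$ is a diffeomorphism.

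Take $\xi\sim\mathcal N(0,d)$ and $U$ uniform on $[-\frac14,\frac14]$, independent of each other and of $e$. Put $J=\lfloor\xi/(\lambda H)\rfloor$ and $w^*=\lambda(HJ+a(e)+U)$. Then
$$S_\tau^*:=w^*+\tau v_\lambda(w^*)=\lambda\big(HJ+\Phi(Y_\tau)+U\big),\qquad|S_\tau^*-\xi|\le\lambda H.\tag{3}$$
In particular, $Y_\tau$ can be recovered from $S^*_\tau$ without knowing $\tau$.

*Sharing.* The law of $w^*$ has a density. Convolving it with a narrow Gaussian and taking the quantile map gives a diffeomorphism $\chi$ such that $w=\chi(s)$ is within $\eta/3$ of $w^*$ in total variation. Define
$$\alpha(s)=\frac{\chi(s)-s}{d},\qquad\beta(s)=v_\lambda(\chi(s)).$$
Let $\perp$ denote projection onto the orthogonal complement of $\mathbf 1=(1,\dots,1)$. The network (2) satisfies
$$\sum_nz_n^I=w+\tau v_\lambda(w),\qquad(\mathbf z^I)^\perp=\epsilon^\perp+v_\lambda(w)\,(W^\top\mathbf z^T)^\perp .$$
The first equation determines $s$ smoothly, and the second then determines $\epsilon^\perp$. So $\epsilon\mapsto\mathbf z^I$ is a diffeomorphism.

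The vector $\epsilon^\perp$ is a standard Gaussian on $\mathbf 1^\perp$, independent of $s$. Its shift has norm at most $K\lambda\|v\|_\infty$. For small $\lambda$, the law of $\mathbf z^I$ is therefore within $2\eta/3$ of that of
$$\epsilon^\perp+S_\tau^*\mathbf 1/d,\tag{4}$$
where the two terms are independent.

Define the read-out by recovering $Y_\tau$ from $\sum_nz_n^I$ through (3), with an arbitrary value where this is impossible. Define the new $\kappa_c$ by drawing $Y_\tau$ from the old $\kappa_c$ in (3) and (4). These laws have densities, and the error bound follows. Coupling $w$ with $w^*$ shows that the edit law changes by at most $\eta/3$.

Finally, $\epsilon^\perp+\xi\mathbf 1/d$ is standard Gaussian, and any $d-1$ coordinates of $\epsilon^\perp$ have a nondegenerate Gaussian law. By (3), the corresponding coordinates of (4) are within $O(\lambda)$ of standard Gaussian. This is at most $\eta/3$ for small $\lambda$. ∎

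**Step 4.** The decoder comes from the standard isotopy argument for moving disjoint discs.

**Lemma A.5.** *Let $d\ge2$. Let $(\kappa_c)$ and $(\mu_c)$ each be a finite family of mutually singular laws with densities on $\mathbb R^d$. There is a diffeomorphism $g$ with $\mathrm{TV}(g_*\kappa_c,\mu_c)\le\eta$ for all $c$.*

*Proof.* For all large $N$, each $\kappa_c$ is within $\eta/2$ of the average of the uniform laws on $N$ closed axis-parallel boxes, with all $N|C|$ boxes disjoint. To see this, restrict the laws to disjoint compact sets carrying almost all their mass. Average the densities on a fine grid in which no cube meets two of these sets. Round the cube masses to multiples of $1/N$ that sum to one, cut a cube of mass $h/N$ into $h$ congruent slabs, and shrink the slabs slightly. Do the same for $(\mu_c)$ with the same $N$, and pair the boxes that have the same label $c$.

Since $d\ge2$, the centers of the first family can be moved smoothly to those of the second without collisions. Shrink the first boxes affinely to tiny cubes, carry these along the paths, and expand them affinely to their partners. The boxes stay disjoint throughout.

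Extend their velocities by cutoff functions to a compactly supported time-dependent vector field. Its flow gives a diffeomorphism that maps each box affinely onto its partner, and so maps uniform laws to uniform laws. ∎

**Step 5.** Fix $\eta<\min\{1,\delta/((d+7)K)\}$. Let $C$ be a finite product grid of cubes of diameter less than $\delta$, and let $\mu_c$ be uniform on the cube $c$. For a large and fine enough grid, there are probability vectors $p_\tau$ with
$$\mathrm{TV}\Big(P_\tau,\sum_cp_\tau(c)\mu_c\Big)\le\eta .$$

The starting sampler depends on the desired edits.

- For Theorem 4.2 and Theorem 4.3(a), apply Lemmas A.1 and A.2.
- For Theorem 4.3(b), take $p_\tau=\bigotimes_np_{n,\tau}$ with $p_{n,\tau}$ determined by $P_{n,\tau}$. Apply Lemma A.1 to each coordinate with independent seeds, and concatenate. The $n$-th read-outs then agree whenever the laws $P_{n,\tau}$ agree.

In either case the sampler is triangular with error at most $d\eta$. Lemmas A.3 and A.4 give a network (2) with error at most $(d+2)\eta$ that satisfies part 2 of Theorem 4.2. Lemma A.5 gives the decoder $g$. Then $\mathrm{TV}(\hat P_\tau,P_\tau)\le(d+4)\eta<\delta$, which is part 1.

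For each $\tau$, the image $g(\mathbf z^I)$ lies in the cube $\rho(\mathbf z^I)$ except with probability $(d+3)\eta$. The edit law is within $\eta$ of that of the starting sampler. A union bound over $\tau$ gives (b).

In case (a), the starting read-outs are independent. Each is within $3\eta$ of the law of the cube containing a draw from $P_\tau$. We can therefore couple the generated images with independent draws so that all corresponding cubes agree, except with probability $(d+7)K\eta<\delta$. This gives (a).

It remains to prove part 3. We have
$$\mathbb Ez_n^I=\mathbb E\alpha(s)+\mathbb E\beta(s)\sum_jW_{jn}z_j^T .$$
If $\mathbb E\beta(s)\ne0$, our choice of $W$ makes these means distinct for distinct parent configurations. Otherwise, add a small nonzero constant to $\beta$. For each caption this only translates $\mathbf z^I$. Translation is continuous in $L^1$ and $g$ is continuous, so all the strict inequalities above persist. ∎

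## B Proof for Theorem 4.4

We first construct the decoder. We then construct one joint law for the values of all visual concepts under all configurations of their parents.

**Step 1.** Let $p_{\mathbf t}$ be the densities, and let $\Omega\subset\mathbb Z^d$ be the finite set of their nonzero frequencies. For a large integer $B$, the form $\ell(\omega)=\sum_nB^{n-1}\omega_n$ does not vanish on $\Omega$. The map
$$\omega\mapsto\big(\ell(\omega),\ \omega_2+B\ell(\omega),\ \dots,\ \omega_d+B\ell(\omega)\big)$$
has determinant one, so it is induced by an automorphism of the torus. Absorb this automorphism into the decoder. For large $B$, we may then assume that every $\omega\in\Omega$ has nonzero coordinates and satisfies $\omega_1\ne\omega_2$.

Fix an integer $N>\max_{\omega,n}|\omega_n|$. For $\lambda>0$, define
$$g(y)=y+\lambda\sin\Big(2\pi N\sum_ny_n\Big)\,(1,-1,0,\dots,0).$$
This map preserves $\sum_ny_n$, has Jacobian determinant one, and is inverted by changing the sign of $\lambda$. It carries the density $q_{\mathbf t}=p_{\mathbf t}\circ g$ to $p_{\mathbf t}$. Explicitly,
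$$q_{\mathbf t}(y)=1+\sum_{\omega\in\Omega}c_{\mathbf t,\omega}\exp\Big(2\pi i\Big[\omega\cdot y+\lambda(\omega_1-\omega_2)\sin\Big(2\pi N\sum_ny_n\Big)\Big]\Big).\tag{5}$$
Translating $y_n$ by $1/N$ multiplies the $\omega$-term by $e^{2\pi i\omega_n/N}\ne1$. Each such term therefore integrates to zero in $y_n$. Hence every proper marginal of $q_{\mathbf t}$ is uniform.

**Step 2.** Let $V_{\mathbf t}=\{(n,\mathbf z^T_{\mathrm{Pa}(n)}(\mathbf t)):n\in[d]\}$ and $V=\bigcup_{\mathbf t}V_{\mathbf t}$. By Condition 4.1-ii and iii, the sets $V_{\mathbf t}$ are distinct. Each has exactly one element for every $n$. For fixed $\mathbf t$, the sets $V_{\mathbf t'}\setminus V_{\mathbf t}$ with $\mathbf t'\ne\mathbf t$ are therefore nonempty and distinct.

On $\mathbb T^V$, define
$$\Pi(Y)=\prod_{\mathbf t}q_{\mathbf t}(Y_{V_{\mathbf t}}).$$
This function has a positive lower bound that does not depend on $\lambda$. Let $\Pi_{\mathbf t}$ be its integral over the variables outside $V_{\mathbf t}$. We claim that $\Pi_{\mathbf t}-q_{\mathbf t}\to0$ uniformly as $\lambda\to\infty$.

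Expand the factors with $\mathbf t'\ne\mathbf t$ using (5). Apart from the constant $1$, this gives finitely many terms $A(Y)e^{2\pi i\lambda\Theta(Y)}$. Here $A$ is smooth and independent of $\lambda$, and
$$\Theta(Y)=\sum_{\mathbf t'\in\mathcal B}n_{\mathbf t'}\sin\Big(2\pi N\sum_{v\in V_{\mathbf t'}}Y_v\Big)$$
for a nonempty set $\mathcal B\not\ni\mathbf t$ and nonzero integers $n_{\mathbf t'}$.

Fix $Y_{V_{\mathbf t}}$. In the remaining variables, the frequencies of $\Theta$ are $\pm N\mathbf 1_{V_{\mathbf t'}\setminus V_{\mathbf t}}$, which are distinct and nonzero. So $\Theta$ is a nonconstant analytic function, and its gradient vanishes only on a closed null set.

Remove a neighborhood of this set, of arbitrarily small measure, with a smooth cutoff. On the rest, the gradient is bounded away from zero, and this remains true for nearby values of $Y_{V_{\mathbf t}}$. Integration by parts bounds that part of the integral by $O(1/\lambda)$, locally uniformly in $Y_{V_{\mathbf t}}$. Compactness of the torus proves the claim.

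**Step 3.** We remove the residuals $r_{\mathbf t}=q_{\mathbf t}-\Pi_{\mathbf t}$ with the decomposition of Hoeffding (1948). For $S\subseteq V_{\mathbf t}$, let $r^S$ be the integral of $r_{\mathbf t}$ over the variables in $V_{\mathbf t}\setminus S$.

The function $r^S$ does not depend on the choice of $\mathbf t$. Indeed, if two captions qualify, then $|S|<d$. Both marginals of $q$ then equal $1$ by Step 1, and the marginal of $\Pi$ is common to both.

Put
$$\zeta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}r^{S'} .$$
Then $\zeta_S$ integrates to zero in each variable of $S$, and $\sum_{S\subseteq V_{\mathbf t}}\zeta_S=r_{\mathbf t}$. Define
$$\Pi^*=\Pi+\sum_S\zeta_S,$$
summing once over each set $S$ contained in some $V_{\mathbf t}$, including the empty set. The marginal of $\Pi^*$ on $V_{\mathbf t}$ is $\Pi_{\mathbf t}+r_{\mathbf t}=q_{\mathbf t}$. By Step 2 the correction tends to zero uniformly, so $\Pi^*$ is a smooth positive probability density for large $\lambda$.

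Successive conditional quantile maps express a vector $Y\sim\Pi^*$ as a smooth function of a standard Gaussian $\epsilon\in\mathbb R^V$. Set $R_n(u,\epsilon)=Y_{(n,u)}(\epsilon)$. Under caption $\mathbf t$, the concept vector is $Y_{V_{\mathbf t}}\sim q_{\mathbf t}$, and the decoded image has law $P_{\mathbf t}$. ∎
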